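\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Normal}{\mathrm{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\top}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\pconv}{\xrightarrow{p}}
\newcommand{\dconv}{\xrightarrow{d}}

\title{A Short Proof of Asymptotic Normality\\ for Smoothed Quantile GMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Liu, de Castro and Galvao
(2026) that the smoothed GMM estimator of a quantile level and other structural
parameters is asymptotically normal. The proof has no preliminary consistency
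step, and so uses no uniform law of large numbers, compactness, or global
identification condition. A single mean value expansion gives both the rate of
convergence and the limit distribution. The Jacobian assumption is taken in the
form that the original proof uses. Its printed statement names a different
estimator, and an example shows that this has to be corrected for the theorem
to hold.
\end{abstract}

\section{Introduction}

In the dynamic quantile model of \citet{dCG19}, an agent maximizes the
$\tau$-quantile of future utility, and $\tau$ measures the attitude toward
risk. The Euler equations of the model are conditional quantile restrictions,
as in the instrumental variables framework of \citet{CH05}. For fixed $\tau$,
\citet{KS17} and \citet{dCGKL19} estimate such models after smoothing the
indicator in the moment conditions. \citet{LdCG26} stack the moments of two
choices and estimate $\tau$ as well. Their main result, Theorem~5, is that the
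joint generalized method of moments (GMM) estimator is asymptotically normal at
rate $\sqrt n$.

Their proof, which follows \citet{dCGKL19}, has five stages: uniform
convergence of the expected smoothed moments; uniform convergence of the
quadratic criterion; consistency, by an argmin theorem; an expansion of the
smoothing bias; and an expansion of the first-order condition. Consistency also
comes first in the general theory of \citet{H82}, \citet{PP89} and
\citet{NM94}, and in the recent panel work of \citet{GHL26}.

This paper makes three contributions. First, we remove the first three stages.
The minimized sample moment is no larger than the sample moment at the true
parameter, so it is $O_p(n^{-1/2})$. A left inverse of the Jacobian passes this
bound to the estimator, and the same equation then gives the limit
distribution. Convergence of the sample Jacobian is needed only where the fifth
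stage already needed it. The comparison with the true parameter is taken from
\citet[Theorem~3.3]{PP89}, who use it to get the rate of an estimator already
known to be consistent. \citet{FZ23} use rank conditions and the mean value
theorem to control the distance to a GMM solution globally, in their analysis
of optimization algorithms. What we add is that, in the present theorem, these
ideas make the consistency argument and its assumptions unnecessary.

Second, we shorten the bias calculation. Writing the smoothed indicator as an
average of indicators, in the spirit of the convolution smoothing of
\citet{FGH21}, avoids integration by parts and any description of the support
of the residual. The leading coefficient, computed by \citet{KS17} and
\citet{dCGKL19}, need not be computed at all. We bound it by evaluating the
expansion at one fixed bandwidth, the device behind the Landau--Kolmogorov
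inequalities.

Third, we settle which form of the Jacobian assumption is required. Assumption
A12 of \citet{LdCG26} is printed for points between the true parameter and an
auxiliary one-step estimator, but their proof applies it between the true
parameter and the GMM estimator. We use the latter form, and show that the
theorem is false under the former.

Section~\ref{sec:moments} gives the moment conditions and
Section~\ref{sec:est} the estimator. Section~\ref{sec:asy} states the
assumptions and results, and Section~\ref{sec:conc} concludes. The whole proof
of the main theorem is the two short proofs in Appendix~\ref{app:normality}.
The rest of the Appendix treats two side questions: consistency without any
Jacobian assumption, and the counterexample.

\emph{Notation.} Vectors are columns, $\|\cdot\|$ is the Euclidean norm, and
$\Ind{\cdot}$ is an indicator. We write $\Phi$ for the standard normal
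distribution function, and ``w.p.a.1'' for ``with probability approaching
one.'' Labels A2--A13 always refer to the assumptions of \citet{LdCG26}. As
usual, minimizers and mean value points are taken to be measurable.

\section{Moment conditions}\label{sec:moments}

For choices $j=1,2$ and observations $i=1,\dots,n$, the data are an endogenous
vector $Y_{ji}$ and instruments $Z_{ji}\in\R^{d_Z}$, which include the
exogenous regressors $X_{ji}$. Given a known function $\Lambda$, write
$\Lambda_{ji}(\beta)=\Lambda(Y_{ji},X_{ji},\beta)$. The parameter is
$\theta=(\beta\tr,\tau)\tr$, in
$\Theta=\mathcal B\times\mathcal T\subset\R^{d_\beta}\times(0,1)$. Its true
value $\theta_0$ is a zero of
\begin{equation}\label{eq:M}
M(\theta)=\E\begin{bmatrix}
Z_{1i}\,(\Ind{\Lambda_{1i}(\beta)\le0}-\tau)\\
Z_{2i}\,(\Ind{\Lambda_{2i}(\beta)\le0}-\tau)
\end{bmatrix}.
\end{equation}
The proofs in Appendix~\ref{app:proofs} apply unchanged to any finite number of
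choices.

\section{The smoothed GMM estimator}\label{sec:est}

Given a smoothed indicator $\tilde I$ and a bandwidth $h_n>0$, define
\begin{equation}\label{eq:Mhat}
\hat M_n(\theta)=\frac1n\sum_{i=1}^n\begin{bmatrix}
Z_{1i}\,[\tilde I(-\Lambda_{1i}(\beta)/h_n)-\tau]\\
Z_{2i}\,[\tilde I(-\Lambda_{2i}(\beta)/h_n)-\tau]
\end{bmatrix},
\qquad
\hat G_n(\beta)=\frac{\partial\hat M_n(\theta)}{\partial\theta\tr}.
\end{equation}
The Jacobian $\hat G_n$ does not depend on $\tau$. Its last column is
$-\bar Z_n$, where $\bar Z_n$ is the sample mean of
$Z_i=(Z_{1i}\tr,Z_{2i}\tr)\tr$. For a weighting matrix $\hat W$, the estimator
is any
\begin{equation}\label{eq:gmm}
\hat\theta=(\hat\beta\tr,\hat\tau)\tr\in
\operatorname*{arg\,min}_{\theta\in\Theta}\;
\hat M_n(\theta)\tr\hat W\hat M_n(\theta).
\end{equation}
Under the assumptions below a minimizer exists when $\Theta$ is compact.
Otherwise we take its existence as given.

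\section{Large sample properties}\label{sec:asy}

\subsection{Assumptions}

Each assumption is labeled with the conditions of \citet{LdCG26} from which it
comes.

\begin{assumption}[A2--A5]\label{a:model}
The data are strictly stationary and $\E\|Z_i\|<\infty$. The function $\Lambda$
is continuously differentiable in $\beta$. The point $\theta_0$ is interior to
$\Theta$, and $M(\theta_0)=0$.
\end{assumption}

\begin{assumption}[A6, A7]\label{a:kernel}
The function $\tilde I$ equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$,
and has a bounded derivative $K$. For an integer $r\ge2$, we have
$\int v^kK(v)\,dv=0$ for $1\le k<r$, and $\sqrt n\,h_n^r\to0$.
\end{assumption}

\begin{assumption}[A10(i)]\label{a:density}
Let $F_j(t\mid z)=\Prob(\Lambda_{ji}(\beta_0)\le t\mid Z_{ji}=z)$. There are
$\eta>0$ and a function $C$ with $\E[C(Z_{ji})\|Z_{ji}\|]<\infty$ such that,
for $j=1,2$ and almost every $z$, the function $F_j(\cdot\mid z)$ has $r+1$
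continuous derivatives on $[-\eta,\eta]$, and
$|F_j^{(r+1)}(\cdot\mid z)|\le C(z)$ there.
\end{assumption}

\begin{assumption}[A11]\label{a:clt}
$\sqrt n\,\{\hat M_n(\theta_0)-\E\hat M_n(\theta_0)\}\dconv\Normal(0,\Sigma)$.
\end{assumption}

\begin{assumption}[A13]\label{a:W}
The matrices $\hat W$ and $W$ are symmetric and positive definite, and
$\hat W\pconv W$.
\end{assumption}

\begin{assumption}[A10(ii), A12]\label{a:jac}
The matrix $G=\partial M(\theta_0)/\partial\theta\tr$ has full column rank, and
$\hat G_n(\tilde\beta)\pconv G$ whenever $\tilde\beta$ lies on the closed
segment from $\beta_0$ to $\hat\beta$.
\end{assumption}

The last assumption is \emph{not} used for asymptotic normality.

\begin{assumption}[A4, A8, A9]\label{a:global}
The set $\Theta$ is compact and $\theta_0$ is the only zero of $M$. For every
$\beta\in\mathcal B$ and $j=1,2$, $\Prob(\Lambda_{ji}(\beta)=0)=0$. Moreover,
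$\sup_{\theta\in\Theta}\|\hat M_n(\theta)-\E\hat M_n(\theta)\|=o_p(1)$.
\end{assumption}

Assumption~\ref{a:jac} is A12 as the original proof applies it; see
Section~\ref{sec:jac}. Like A12, it presupposes that $\Lambda$ is defined along
the segment w.p.a.1. The statement of A12 covers only the columns belonging to
$\beta$. The last column requires $\bar Z_n\pconv\E Z_i$, which follows from A9
by subtracting the moments at two values of $\tau$. Hence A2--A13, with A12 so
read, imply all of our assumptions.

The remaining parts of A2--A13 are not needed. These are weak dependence,
$d_\beta\le d_Z$, a finite and positive definite $\E(Z_iZ_i\tr)$, a symmetric
$K$ with nonzero $r$th moment, the bounds $-1\le\tilde I\le2$, continuity near
zero of the conditional law of $\Lambda_{ji}(\beta)$, and a smooth density of
$\Lambda_{ji}(\beta_0)$ given $Z_{ji}$ and $\nabla\Lambda_{ji}(\beta_0)$.

\subsection{Consistency}

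Under Assumptions~\ref{a:model}--\ref{a:jac}, consistency will be a by-product
of Theorem~\ref{thm:normality}. \citet[Theorem~3]{LdCG26} also obtain it with
no condition on the Jacobian. That result has a one-paragraph proof as well,
which adapts \citet[Theorem~3.1]{PP89} and never expands the quadratic
criterion.

\begin{theorem}\label{thm:consistency}
Under Assumptions~\ref{a:model}, \ref{a:kernel}, \ref{a:W} and \ref{a:global},
$\hat\theta\pconv\theta_0$.
\end{theorem}

\subsection{Asymptotic normality}

The main theorem rests on one lemma, which bounds the smoothing bias. Neither
result uses Theorem~\ref{thm:consistency}.

\begin{lemma}\label{lem:bias}
Under Assumptions~\ref{a:model}--\ref{a:density},
$\E\hat M_n(\theta_0)=O(h_n^r)$.
\end{lemma}

\begin{theorem}\label{thm:normality}
Under Assumptions~\ref{a:model}--\ref{a:jac},
\begin{equation}\label{eq:limit}
\sqrt n\,(\hat\theta-\theta_0)\dconv
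\Normal\bigl(0,\;(G\tr WG)^{-1}G\tr W\Sigma WG\,(G\tr WG)^{-1}\bigr).
\end{equation}
\end{theorem}

This is Theorem~5 of \citet{LdCG26}, with nonlinear residuals, dependent data,
over-identification and a general weighting matrix all allowed. If $\Sigma$ is
nonsingular and $W=\Sigma^{-1}$, the covariance matrix is
$(G\tr\Sigma^{-1}G)^{-1}$.\footnote{Here $\Sigma$ is the matrix in A11, which
\citet{LdCG26} also write as a long-run variance. The iid formula
$\tau_0(1-\tau_0)\E(Z_iZ_i\tr)$ in their Lemma~4 is not used. In general it
gives only the diagonal blocks of $\Sigma$, since the other blocks depend on
the joint law of the two residuals.}

\subsection{The Jacobian assumption}\label{sec:jac}

The printed A12 has $\hat\beta_{\mathrm{1s}}$ where Assumption~\ref{a:jac} has
$\hat\beta$. This is the $\beta$ part of the one-step estimator
\begin{equation}\label{eq:onestep}
\hat\theta_{\mathrm{1s}}=\bar\theta-
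(\bar G\tr\bar\Sigma^{-1}\bar G)^{-1}\bar G\tr\bar\Sigma^{-1}\hat M_n(\bar\theta),
\qquad \bar G=\hat G_n(\bar\beta),
\end{equation}
where $\bar\theta$ and $\bar\Sigma$ are consistent for $\theta_0$ and $\Sigma$.
The subscript appears to be a slip. The one-step estimator does not occur in
the original proof of Theorem~5, which cites A12 at $\hat\beta$ and at mean
values between $\beta_0$ and $\hat\beta$. Our proof uses
Assumption~\ref{a:jac} only at those points. No proof can work from the printed
wording.

\begin{proposition}\label{prop:example}
There are an iid model and a consistent initial estimator $\bar\theta$ for
which A2--A13 hold as printed, with A12 holding uniformly on the segment from
$\beta_0$ to $\hat\beta_{\mathrm{1s}}$, but \eqref{eq:limit} fails.
\end{proposition}

One could instead repair A12 by requiring $\hat G_n(\tilde\beta)\pconv G$ for
every $\tilde\beta\pconv\beta_0$. That version of the theorem is covered too:
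Theorem~\ref{thm:consistency} then gives Assumption~\ref{a:jac}, and
Theorem~\ref{thm:normality} applies. This is also the natural way to check
Assumption~\ref{a:jac} in a particular model.

\section{Conclusion}\label{sec:conc}

Once the sample Jacobian converges along the segment to the estimator,
asymptotic normality of smoothed quantile GMM follows from a Taylor bound on
the bias and one mean value expansion. The Jacobian condition and the central
limit theorem remain high-level assumptions, as they are in \citet{LdCG26}.
\citet{dCGKL19} discuss primitive conditions for both when $\tau$ is fixed.

\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{app:proofs}

Let $\rho_n^2$ be the ratio of the largest to the smallest eigenvalue of
$\hat W$. Comparing $\hat\theta$ with $\theta_0$ in \eqref{eq:gmm} and using
Assumption~\ref{a:W},
\begin{equation}\label{eq:compare}
\|\hat M_n(\hat\theta)\|\le\rho_n\|\hat M_n(\theta_0)\|,\qquad \rho_n=O_p(1).
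\end{equation}

\subsection{Consistency}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
Let $m_n(\theta)=\E\hat M_n(\theta)$, and take nonrandom $\theta_n\to\theta$ in
$\Theta$, possibly along a subsequence. Almost surely
$\Lambda_{ji}(\beta)\ne0$, and then
$\tilde I(-\Lambda_{ji}(\beta_n)/h_n)=\Ind{\Lambda_{ji}(\beta)\le0}$ for all
large $n$. By dominated convergence,
\begin{equation}\label{eq:cont}
m_n(\theta_n)\to M(\theta).
\end{equation}
In particular $m_n(\theta_0)\to0$. The uniform law in
Assumption~\ref{a:global}, applied on both sides of \eqref{eq:compare}, now
gives $m_n(\hat\theta)\pconv0$. So every subsequence has a further subsequence
along which $m_n(\hat\theta)\to0$ almost surely. Along it, every limit point of
$\hat\theta$ is a zero of $M$ by \eqref{eq:cont}, and hence
$\hat\theta\to\theta_0$ by compactness. Therefore $\hat\theta\pconv\theta_0$.
\end{proof}

\subsection{Asymptotic normality}\label{app:normality}

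\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Since $\tilde I$ is the integral of $K$,
\begin{equation}\label{eq:average}
\tilde I(-\lambda/h)=\int_{-1}^1\Ind{\lambda\le-hv}\,K(v)\,dv .
\end{equation}
Subtract $M(\theta_0)=0$ and condition on $Z_{ji}$. The $j$th block of
$\E\hat M_n(\theta_0)$ becomes $\E[Z_{ji}\,b(h_n,Z_{ji})]$, where
\[
b(h,z)=\int_{-1}^1\bigl[F_j(-hv\mid z)-F_j(0\mid z)\bigr]K(v)\,dv,
\qquad |b(h,z)|\le\kappa\equiv\int_{-1}^1|K(v)|\,dv .
\]
In the Taylor expansion of the bracket, the terms of degree below $r$ integrate
to zero. Hence, for some $a(z)$ not depending on $h$,
\[
|b(h,z)-a(z)h^r|\le\kappa\,C(z)\,h^{r+1},\qquad 0<h\le\eta .
\]
Taking $h=\eta$ gives $|a(z)|\le\kappa[\eta^{-r}+\eta C(z)]$. Thus
$|b(h,z)|\le\kappa[\eta^{-r}+2\eta C(z)]\,h^r$ for all $0<h\le\eta$. Multiply
by $\|z\|$ and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normality}]
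Put $\xi_n=\sqrt n\,\hat M_n(\theta_0)$, $e_n=\sqrt n\,\hat M_n(\hat\theta)$
and $L=(G\tr WG)^{-1}G\tr W$. By Lemma~\ref{lem:bias} and
Assumptions~\ref{a:kernel} and~\ref{a:clt}, $\xi_n\dconv\Normal(0,\Sigma)$. By
\eqref{eq:compare}, $e_n=O_p(1)$.

The mean value theorem, applied to each row, and Assumption~\ref{a:jac} give
\[
e_n-\xi_n=[G+o_p(1)]\,\sqrt n\,(\hat\theta-\theta_0).
\]
Multiply by $L$. Since $LG=I$, the matrix $L[G+o_p(1)]$ is invertible w.p.a.1,
with inverse $I+o_p(1)$. Therefore
\begin{equation}\label{eq:key}
\sqrt n\,(\hat\theta-\theta_0)=Le_n-L\xi_n+o_p(1).
\end{equation}
The right side is $O_p(1)$. So w.p.a.1 the point $\hat\theta$ is interior and
satisfies the first-order condition $\hat G_n(\hat\beta)\tr\hat We_n=0$.
Because $\hat G_n(\hat\beta)\tr\hat W\pconv G\tr W$ and $e_n=O_p(1)$, this
gives $G\tr We_n=o_p(1)$, and so $Le_n=o_p(1)$. Now \eqref{eq:key} reads
\[
\sqrt n\,(\hat\theta-\theta_0)=-L\xi_n+o_p(1)\dconv\Normal(0,L\Sigma L\tr).
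\qedhere
\]
\end{proof}

\section{A counterexample to the printed form of A12}\label{app:example}

We perturb a linear model inside a thin cusp at $\beta_0$. The segment to the
one-step estimator misses the cusp, but the global minimization in
\eqref{eq:gmm} searches it.

\begin{proof}[Proof of Proposition~\ref{prop:example}]
\emph{The model.} Take $\Theta=[-1,1]^2\times[1/4,3/4]$,
$\theta_0=(0,0,1/2)\tr$, $\hat W=I_4$ and $h_n=n^{-1/7}$. Use the kernel of
\citet{LdCG26}, $K(v)=\frac{105}{64}(1-5v^2+7v^4-3v^6)\Ind{|v|\le1}$, which is
Lipschitz and has order $r=4$. Let
\[
\mathcal C=\{\beta:|\beta^{(2)}|<(\beta^{(1)})^2\},\qquad
n_k=8^k,\qquad p=\Phi(-2),\qquad N_k=\lceil k\,p^{-2n_k}\rceil .
\]
For each $k\ge1$, choose disjoint closed discs $B_{kl}$, $1\le l\le N_k$, with
centers $b_{kl}$, inside
$\mathcal C\cap\{n_{k+1}^{-2}<\|\beta\|<n_k^{-2}\}$. Let $\psi_{kl}$ be smooth
and supported in $B_{kl}$, with $\psi_{kl}(b_{kl})=\pi/2$.

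Let $u_1,u_2$ be the coordinate vectors of $\R^2$. For each $(j,i)$ draw
$Z_{ji}$ uniformly from $\{0,u_1,u_2\}$, a label $T_{ji}\ge1$ with
$\Prob(T_{ji}=k)=2^{-k}$, and standard normals
$\varepsilon_{ji0},\varepsilon_{ji1},\dots$, all independently. With $s_1=1$
and $s_2=-1$, set
$\Lambda_{ji}(\beta)=\varepsilon_{ji}(\beta)-s_jZ_{ji}\tr\beta$, where
\[
\varepsilon_{ji}(\beta)=
\begin{cases}
\varepsilon_{ji0}\cos\psi_{kl}(\beta)+\varepsilon_{jil}\sin\psi_{kl}(\beta)
 &\text{if }T_{ji}=k\text{ and }\beta\in B_{kl},\\
\varepsilon_{ji0}&\text{otherwise.}
\end{cases}
\]
Each residual involves finitely many discs, so it is smooth in $\beta$. It has
the required form with $X_{ji}=Z_{ji}$ and $Y_{ji}=(U_{ji},s_j)$, where one
uniform variable $U_{ji}$ generates the label and the normals.

\emph{The assumptions other than A12.} For each $\beta$, the variable
$\varepsilon_{ji}(\beta)$ is standard normal and independent of $Z_{ji}$. Also
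$\nabla\Lambda_{ji}(0)=-s_jZ_{ji}$. So all the conditional densities in A8 and
A10 are normal densities. The vector $Z_i$ is bounded and has a nonsingular
covariance matrix. Coordinate $(j,a)$ of $M(\theta)$, for $j,a\in\{1,2\}$, is
$[\Phi(s_j\beta^{(a)})-\tau]/3$. Thus $\theta_0$ is the only zero of $M$, the
matrix $G$ has rank three, and
\[
c\tr G=0\quad\text{for}\quad c=(1,-1,1,-1)\tr .
\]
The summands of $\hat M_n(\theta_0)$ are bounded and, by symmetry, centered.
Their covariance tends to $I_4/12$, so Lindeberg's theorem gives
$\xi_n=\sqrt n\,\hat M_n(\theta_0)\dconv\Normal(0,I_4/12)$.

For A9 we use \citet[Lemma~2.4]{NM94}: iid averages converge in probability to
their expectations, uniformly over a compact index set, if the summand has an
integrable envelope and is almost surely continuous at each index. This applies
to $Z_{ji}(\Ind{\Lambda_{ji}(\beta)\le t}-\tau)$ on
$(\theta,t)\in\Theta\times[-1,1]$. Averaging over $t=-h_nv$ as in
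\eqref{eq:average} gives A9.

\emph{The printed A12.} For $\beta\notin\mathcal C$, the sample moments and
their Jacobian are those of the linear residual
$\varepsilon_{ji0}-s_jZ_{ji}\tr\beta$. The Jacobian of this linear model has
Lipschitz constant $O(h_n^{-2})=o(\sqrt n)$. At $\beta=0$ its mean tends to
$G$, and its entries have variance $O(n^{-1}h_n^{-2})=o(1)$.

Call an estimator $\theta^*$ \emph{tame} if
$\theta^*-\theta_0=O_p(n^{-1/2})$ and $\beta^*\notin\mathcal C$ w.p.a.1. The
complement of $\mathcal C$ is star-shaped about $0$, so every tame estimator
satisfies
\begin{equation}\label{eq:tame}
\sup_{0\le t\le1}\|\hat G_n(t\beta^*)-G\|=o_p(1),\qquad
\sqrt n\,\hat M_n(\theta^*)=\xi_n+G\sqrt n\,(\theta^*-\theta_0)+o_p(1).
\end{equation}
If $\sqrt n\,(\theta^*-\theta_0)$ has a nonsingular normal limit, then
$\theta^*$ is tame. Indeed, $\beta^*\in\mathcal C$ forces
$|\sqrt n\,\beta^{*(2)}|<\sqrt n\,(\beta^{*(1)})^2=o_p(1)$, an event whose
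probability tends to zero.

Take any tame $\bar\theta$, for instance $\theta_0$ itself. Let $\bar\Sigma$ be
the sample second moment matrix of the summands in \eqref{eq:Mhat} at
$\bar\theta$. It is within $O_p(n^{-1/2}h_n^{-1})$ of its value at $\theta_0$,
so $\bar\Sigma\pconv I_4/12$. By \eqref{eq:onestep} and \eqref{eq:tame},
\[
\sqrt n\,(\hat\theta_{\mathrm{1s}}-\theta_0)=-(G\tr G)^{-1}G\tr\xi_n+o_p(1).
\]
So $\hat\theta_{\mathrm{1s}}$ is tame, and \eqref{eq:tame} gives the printed
A12 uniformly on the segment.

\emph{Failure of \eqref{eq:limit}.} Let $n=n_k$, and call a pair $(j,i)$
\emph{free} if $T_{ji}=k$. Fix $(j,a)$ and consider the pairs with
$Z_{ji}=u_a$. Let $R_{ja}$ count the free ones, and let $S_{ja}$ be the sum of
$\tilde I(-\varepsilon_{ji0}/h_n)-1/2$ over the others. Then
$S_{ja}=O_p(\sqrt n)$, while $R_{ja}$ is binomial with mean $n^{2/3}/3$. So
w.p.a.1 $R_{ja}\ge2|S_{ja}|$ for all four $(j,a)$. On this event we can choose
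signs $\sigma_{ji}=\pm1$ for the free pairs, depending only on the variables
$(Z_{ji},T_{ji},\varepsilon_{ji0})_{j,i}$, such that
\[
\Bigl|S_{ja}+\tfrac12\sum_{i:\,T_{ji}=k,\;Z_{ji}=u_a}\sigma_{ji}\Bigr|
\le\tfrac12\qquad\text{for all }(j,a).
\]
Conditionally on those variables, the events
\[
A_l=\{\sigma_{ji}\varepsilon_{jil}<-2\text{ for every free }(j,i)\},
\qquad 1\le l\le N_k,
\]
are independent, and each has probability at least $p^{2n}$. Hence one of them
occurs with conditional probability at least $1-e^{-k}$.

On $A_l$, every free pair has
$\tilde I(-\Lambda_{ji}(b_{kl})/h_n)-1/2=\sigma_{ji}/2$. For every other pair
this quantity is within $O(n^{-2}h_n^{-1})$ of its value at $\beta=0$. So
$\hat M_n$ is $O(1/n)$ at $(b_{kl},1/2)$, and minimality gives
$\sqrt n\,\hat M_n(\hat\theta)\pconv0$ along $n=n_k$. If \eqref{eq:limit} held,
however, $\hat\theta$ would be tame, and \eqref{eq:tame} would give
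\[
c\tr\sqrt n\,\hat M_n(\hat\theta)=c\tr\xi_n+o_p(1)\dconv\Normal(0,1/3).
\]
This is a contradiction.
\end{proof}

\end{document}
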